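\documentclass{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{hyperref}
\usepackage{palatino}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{ass}[thm]{Assumption}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\def\RR{\mathbb{R}}
\def\CC{\mathbb{C}}
\def\ba{\boldsymbol{\alpha}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{im}

\title{The optimal size of deep neural networks for interpolation and approximation in every dimension and degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to an absolute constant, how many neurons a deep network with a smooth non-affine activation needs in order to match prescribed derivatives of order at most $N\ge2$ at $d$ distinct points of $\RR^p$. With $D_j=\binom{p+j}{j}$, the answer is
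\[
\sqrt{d\,D_N}+\frac{D_N}{D_{\lfloor N/2\rfloor}}
\]
for all $d$, $p$ and $N$. Counting parameters predicts only the first term. For $d=1$ the second term takes over when $N$ is odd and smaller than about $\log_2p$, and in that range we also find the exact constant.

For the usual smooth activations, the formula with $d=1$ gives the number of neurons needed to approximate every polynomial of degree $N$ in $p$ variables to arbitrary accuracy. It also gives the number of multiplications needed to compute these polynomials in characteristic zero. For general $p$ and $N$, that number was known only up to a factor $(pN)^{O(1)}$.
\end{abstract}

\section{Introduction}

Constantinescu and Popescu \cite{CP} show that a deep network can interpolate any data set, and approximate any continuous function, as soon as its continuous activation is not affine. Their setting is the overparametrized regime, in which there are more parameters than conditions to satisfy. This raises the question of how large the network has to be, and whether having enough parameters is the only requirement. We answer it for interpolation with derivatives and for the approximation of polynomials, uniformly in the dimension and the degree. Up to constants, there is exactly one obstruction besides the number of parameters.

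\subsection{Interpolation with derivatives}

The networks of \cite{CP} use $d$ neurons in each layer to fit $d$ values. Since $h$ neurons can carry about $h^2$ weights, one hopes for $\sqrt d$ neurons in all. Madden \cite{Madden} proves this for generic data and for activations which are analytic and not polynomial near some point.

When derivatives are fitted as well, as in Sobolev training \cite{Sobolev}, each point imposes $D_N=\binom{p+N}{N}$ conditions. The problem can then no longer be reduced to one dimension by projecting the data on a line. Theorem \ref{t:main} shows that the right number of neurons is $\sqrt{dD_N}+D_N/D_{\lfloor N/2\rfloor}$. Its constants do not depend on $d$, $p$, $N$, the points or the activation. The upper bound is attained by feedforward networks of logarithmic depth, and the lower bound allows arbitrary skip connections.

For even $N$ the second term can be dropped. For odd $N$ it cannot. For example, a network with $p^{1.9}$ neurons can have of order $p^{3.8}$ parameters, yet for large $p$ it fails on almost every choice of the roughly $p^3/6$ derivatives of order at most three at a single point. The true threshold in this example is $(1+o(1))p^2/12$ neurons (Theorem \ref{t:sharp}).

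\subsection{Approximation and computation of polynomials}

The density theorem of \cite{CP} is proved by producing polynomials as limits of networks, so its quantitative form asks how many neurons this takes. Rolnick and Tegmark \cite{RT} study that question for monomials and sparse polynomials. Li, Tang and Yu \cite{LTY} represent all polynomials of degree $N$ with $O(D_N)$ rectified power units. Kileel, Trager and Bruna \cite{KTB} bound the widths at which a polynomial network fills its ambient space. Kratsios et al.\ \cite{Kratsios} obtain width of the order of the square root of the number of coefficients when the degree is prescribed in each variable separately. For total degree, passing to such a box can multiply the number of coefficients by nearly $p!$.

For the square activation the question is, up to a factor two, the classical one of counting nonscalar multiplications. Paterson and Stockmeyer \cite{PS} found the order $\sqrt N$ in one variable. Sergeev \cite{Sergeev} found the order $p^{\lceil N/2\rceil}$ for fixed $N$, with constants depending on $N$, so the special role of odd degrees in that model is due to him. For general $p$ and $N$, the best upper bound we know of is Lovett's $(pN)^{O(1)}\sqrt{D_N}$ \cite{Lovett}, against a lower bound of order $\sqrt{D_N}$. Theorem \ref{t:approx} and Corollary \ref{c:mult} close this gap in characteristic zero and locate the transition between the two regimes.

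\subsection{Random features and the logarithmic loss}

In \cite{CP}, a matrix of random features is shown to have full rank by the matrix Chernoff inequality, which costs a logarithmic factor in the width. We face a similar problem, in which each new neuron contributes a whole subspace of features. Here the logarithm would be $\log D_N$, which is at least of order $\min(p,N)$.

Theorem \ref{t:span} removes this loss. Its proof uses the stationarity argument of {\AA}dlandsvik \cite{Adlandsvik}, Nenashev \cite{Nenashev}, and Blomenhofer and Casarotti \cite{BC}. In \cite{Nenashev,BC} that argument is applied to families of subspaces invariant under an irreducible group action. The families which a small network can compute need not be invariant. We show that it is enough for the family to contain a fractional cover, and we then construct cheap families which do.

\section{Interpolation of values and derivatives}\label{s:interp}

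Let $u_{-p},\dots,u_{-1}$ be the coordinates of $x\in\RR^p$ and let $u_0=1$. A \emph{network with $h$ neurons} and activation $\sigma$ is given by
\begin{equation}\label{e:net}
z_i=\sum_{j<i}w_{ij}u_j\quad(1\le i\le h+1),\qquad u_i=\sigma(z_i)\quad(1\le i\le h),\qquad f_w=z_{h+1}.
\end{equation}
Biases are counted among the weights. The network is \emph{feedforward} if its neurons are arranged in layers, and each layer, as well as the output, reads only the preceding layer and the constant $u_0$.

Throughout the paper $p,d\ge1$ and $N\ge2$. We write $P_j$ for the real polynomials of degree at most $j$ in $p$ variables, and
\[
D_j=\dim P_j=\binom{p+j}{j},\qquad D=D_N,\qquad k=\lfloor N/2\rfloor,\qquad H_d=\sqrt{dD}+\frac{D}{D_k}.
\]
The constants implied by $O(\cdot)$ and $\asymp$ are absolute.

Given distinct points $\xi_1,\dots,\xi_d\in\RR^p$, put
\[
\mathcal E(f)=\big(\partial^\nu f(\xi_i)\big)_{1\le i\le d,\ |\nu|\le N}\in\RR^{dD}.
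\]
We say that $f$ \emph{interpolates} the labels $y\in\RR^{dD}$ if $\mathcal E(f)=y$. A parametrized family $f_\theta$ interpolates $y$ \emph{regularly} if $\mathcal E(f_\theta)=y$ at some $\theta$ where the differential of $\theta\mapsto\mathcal E(f_\theta)$ is onto.

\begin{ass}\label{a:1}
The activation $\sigma:\RR\to\RR$ is of class $C^\infty$ and is not affine.
\end{ass}

\begin{thm}\label{t:main}
Let $\sigma$ satisfy Assumption \ref{a:1}, and let $\xi_1,\dots,\xi_d\in\RR^p$ be distinct.
\begin{enumerate}
\item There is a feedforward architecture with $O(H_d)$ neurons and $O(\log(dN))$ layers which interpolates every $y\in\RR^{dD}$ regularly, using $O(dD)$ nonzero weights.
\item If $h<H_d/8$, the labels which can be interpolated by a network with $h$ neurons form a set of Lebesgue measure zero.
\end{enumerate}
\end{thm}

The proof occupies the rest of this section. Before starting it, we compare the two terms of $H_d=\sqrt D\,\big(\sqrt d+\sqrt{D/D_k^2}\big)$.

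\begin{prop}\label{p:size}
If $N$ is even, then $D\le D_k^2$. If $N$ is odd, then
\[
1+\frac{D}{D_k^2}\asymp1+\frac{p}{2^N\sqrt N}.
\]
\end{prop}

\begin{proof}
A monomial of degree at most $2k$ is a product of two monomials of degree at most $k$, which proves the first claim. For $N=2k+1$ we have
\[
R_k:=\frac{D_{2k+1}}{D_k^2}=\frac{p+N}{N\binom{2k}{k}}\prod_{i=1}^k\Big(1+\frac{k}{p+i}\Big).
\]
If $k^2\le p$, the product lies in $[1,e]$, and Stirling's formula gives $R_k\asymp p/(2^N\sqrt N)$. The sequence $R_k$ decreases, because the ratios $D_{j+1}/D_j=1+p/(j+1)$ do. So if $k^2>p$, then $R_k\le R_{\lfloor\sqrt p\rfloor}=O(1)$, and both sides of the claim are of order one.
\end{proof}

\subsection{The lower bound}

\begin{prop}\label{p:lower}
Let $\sigma$ be smooth and $\xi\in\RR^p$. For a network with $h$ neurons, the map sending $w$ to the Taylor polynomial of order $N$ of $f_w$ at $\xi$ has rank at most $(2h+p+2)D_k$ at every $w$.
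\end{prop}

\begin{proof}
Put $\mu_i=\partial f_w/\partial w_{i0}$. The chain rule gives the backpropagation identity
\[
\frac{\partial f_w}{\partial w_{ij}}(x)=\mu_i(x)\,u_j(x).
\]
Taking Taylor polynomials is a homomorphism to the algebra $\RR[x]/\mathfrak m^{N+1}$, where $\mathfrak m$ is the ideal of $\xi$. In this algebra let $\mathcal M$ be the span of the $\mu_i$, and $\mathcal U$ the span of the $u_j$. Then $\dim\mathcal M\le h+1$ and $\dim\mathcal U\le h+p+1$. The image of the differential lies in the span $\mathcal M\mathcal U$ of their products.

Write $\mathcal M=\mathcal M_0\oplus\mathcal M_1$ and $\mathcal U=\mathcal U_0\oplus\mathcal U_1$, where $\mathcal M_1$ and $\mathcal U_1$ are the intersections with $\mathfrak m^{k+1}$. This ideal has codimension $D_k$, so $\mathcal M_0$ and $\mathcal U_0$ have dimension at most $D_k$. Since $2k+2>N$, we have $\mathcal M_1\mathcal U_1=0$. Hence $\mathcal M\mathcal U=\mathcal M_0\mathcal U+\mathcal M_1\mathcal U_0$ has dimension at most $D_k(h+p+1)+(h+1)D_k$.
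\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}(2)]
Suppose the attainable labels have positive measure. By induction on $i$, the Hessian in $x$ of $z_i$ at $\xi_1$ is a linear combination of the matrices $\nabla z_j\nabla z_j^T$ with $1\le j<i$. Thus the Hessian of $f_w$ has rank at most $h$. Almost every symmetric matrix is invertible, so $h\ge p$.

By Sard's theorem, the differential of $w\mapsto\mathcal E(f_w)$ is onto at some $w$. Counting the weights in \eqref{e:net} and applying Proposition \ref{p:lower}, we get
\[
dD\le(h+1)(p+1)+\tfrac12h(h+1)\le5h^2,\qquad D/D_k\le2h+p+2\le5h.
\]
Therefore $H_d\le(\sqrt5+5)h<8h$.
\end{proof}

\subsection{Spanning without a logarithmic loss}

In this subsection vector spaces are complex and of finite dimension. In a Hermitian space, $\Pi_F$ denotes the orthogonal projection on a subspace $F$.

\begin{defn}
A family $\mathcal F$ of subspaces of $T$ is a \emph{$\tau$-cover} if for every subspace $Z\subset T$ there is $F\in\mathcal F$ with
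\[
\dim\big((F+Z)/Z\big)\ge\frac1\tau\dim(T/Z).
\]
\end{defn}

Any family which contains a $\tau$-cover is a $\tau$-cover. Covers arise from averaging.

\begin{lem}\label{l:cover}
Let $T$ be a Hermitian space. If $\mathcal F$ carries a positive measure of total mass $\tau$ with $\int\Pi_F\succeq I$, then $\mathcal F$ is a $\tau$-cover.
\end{lem}

\begin{proof}
The singular values of $\Pi_{Z^\perp}\Pi_F$ are at most one, and the sum of their squares is $\tr(\Pi_{Z^\perp}\Pi_F)$. This trace is therefore at most the rank, which is $\dim((F+Z)/Z)$. Its integral over $F$ is at least $\tr\Pi_{Z^\perp}=\dim(T/Z)$.
\end{proof}

We will combine this with Schur's lemma. If a compact group acts unitarily and irreducibly on $T$, then for its Haar probability measure and any subspace $F$,
\begin{equation}\label{e:schur}
\int\Pi_{gF}\,dg=\frac{\dim F}{\dim T}\,I.
\end{equation}

Choosing members of a $\tau$-cover greedily, one spans $T$ in about $\tau\log\dim T$ steps. For a polynomial family the logarithmic factor can be replaced by an additive term.

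\begin{thm}\label{t:span}
Let $A_\alpha:U\to T$ be linear maps which depend polynomially on $\alpha\in\CC^r$, and suppose that their images form a $\tau$-cover of $T$. Then $T$ is the sum of $\lfloor\tau\rfloor+\dim U$ of these images.
\end{thm}

\begin{proof}
For a tuple $\ba=(\alpha_1,\dots,\alpha_j)$ let $T(\ba)=\sum_i\im A_{\alpha_i}$. Let $\rho_j$ be the largest possible dimension of this sum, and put $\delta_j=\rho_{j+1}-\rho_j$. Call a tuple \emph{general} if each of its subtuples, of any length $i$, gives a sum of dimension $\rho_i$. General tuples form a nonempty Zariski open set, and hence a dense set. In a general tuple, each image adds exactly $\delta_j$ dimensions to the sum of any $j$ others. It follows that
\[
\dim U\ge\delta_0\ge\delta_1\ge\dots\ge0.
\]

\emph{Claim.} If $j+1>\tau$ and $\delta_j=\delta_{j+1}$, then $\delta_j=0$.

Put $K(\ba,\beta)=A_\beta^{-1}(T(\ba))\subset U$. If $(\ba,\beta)$ is general and $\ba$ has length $j$ or $j+1$, this subspace has codimension $\delta_j$. Let $\ba$ and $\ba'$ have length $j$, with $(\ba,\ba',\beta)$ general. Appending an entry of $\ba'$ to $\ba$ can only enlarge $K(\ba,\beta)$ and does not change its dimension, so it leaves the subspace unchanged. The same is true when we then delete an entry of $\ba$. After $j$ such exchanges we obtain $K(\ba,\beta)=K(\ba',\beta)$, and in particular
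\begin{equation}\label{e:incl}
A_\beta K(\ba',\beta)\subset T(\ba).
\end{equation}
The subspaces $K(\ba',\beta)$ and $T(\ba)$ vary continuously as long as $(\ba',\beta)$ and $\ba$ are each general. By density, \eqref{e:incl} holds under this weaker condition.

Let $Z$ be the intersection of the $T(\ba)$ over all general $\ba$ of length $j$. By \eqref{e:incl}, $A_\beta$ has rank at most $\delta_j$ modulo $Z$ for a dense set of $\beta$, and hence for every $\beta$. The cover property gives
\[
\dim(T/Z)\le\tau\delta_j.
\]
Now take a general tuple of length $j+1$. Each of its images adds $\delta_j$ dimensions to the sum of the other $j$, and that sum contains $Z$. If we add the images to $Z$ one at a time, we therefore gain at least $\delta_j$ dimensions at each step. Thus $(j+1)\delta_j\le\dim(T/Z)\le\tau\delta_j$, which proves the Claim.

From the index $\lfloor\tau\rfloor$ on, the integers $\delta_j$ thus decrease strictly until they vanish. So $\delta_v=0$ for $v=\lfloor\tau\rfloor+\dim U$. If $\ba$ is general of length $v$, then $T(\ba)$ contains every $\im A_\beta$, since $\rho_{v+1}=\rho_v$. The cover property, applied to $Z=T(\ba)$, gives $T(\ba)=T$.
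\end{proof}

\subsection{A factorization of the space of polynomials}

A \emph{product network} is a layered network in which each unit multiplies two affine functions of the preceding layer. Its weights are the coefficients of these affine functions. It \emph{computes} a polynomial if that polynomial is an affine function of the last layer. We use two elementary facts.

\emph{Monomials.} All monomials of degree $a\ge1$ in $q$ given quantities, one of which may be the constant $1$, can be computed in $\lceil\log_2a\rceil$ layers with
\begin{equation}\label{e:mono}
O\Big(\tbinom{a+q-1}{a}+\log a\Big)
\end{equation}
units and weights. For decreasing $i$, we compute those of degrees $\lfloor a/2^i\rfloor$ and $\lceil a/2^i\rceil$, each by one product. If $q=1$, a layer has at most two units. If $q\ge2$, then $\binom{b+q-1}{b}/(b+1)$ is nondecreasing in $b$, and the numbers $b+1$ which occur have sum $O(a)$. This gives \eqref{e:mono}.

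\emph{Padding.} Multiplication by $1$ copies a value. Networks of different depths can therefore be run in parallel if we first copy the input through some layers, at a cost of $p$ units per layer. This cost is harmless because
\begin{equation}\label{e:pad}
p\log N=O(\sqrt D).
\end{equation}
Indeed, $D\ge p^2/2$ if $N=2$, $D\ge N$ if $p\le2$, and $D\ge\max(p,N)^3/6$ in the other cases.

\begin{thm}\label{t:factor}
There are polynomials $a_1,\dots,a_u$ and $b_1,\dots,b_v$ whose products $a_ib_j$ span $P_N$, with
\[
u\le2\sqrt D,\qquad v\le12H_1,\qquad uv\le8D.
\]
They are all computed by one product network with integer weights, $O(H_1)$ units, $O(D)$ nonzero weights and $\log_2N+O(1)$ layers.
\end{thm}

\begin{proof}
Let $S_j$ be the space of complex forms of degree $j$ in $x_0,\dots,x_p$. Setting $x_0=1$ identifies it with $P_j\otimes\CC$. The unitary group $\mathrm U(p+1)$ acts irreducibly on $S_j$, and monomials are orthogonal for the invariant inner product.

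It is enough to find complex weights. In both constructions below, the products $a_ib_j$ lie in $S_N$ for every choice of the coefficients. They span $S_N$ when a certain minor, which is a polynomial in those coefficients, is nonzero. A nonzero polynomial is nonzero at some integer point.

\medskip
\emph{Case 1: $N\ge15p$.} Here $D\ge(1+N/p)^p\ge16^p$, so $D_p\le4^p\le\sqrt D$. Also $D_{j+1}\le2D_j$ for $j\ge p$. We can therefore choose $c<c'<N$ with
\[
\tfrac12D^{1/2}<D_c\le D^{1/2},\qquad\tfrac12D^{3/4}<D_{c'}\le D^{3/4}.
\]

We use the matrix Chernoff inequality \cite[Theorem 5.1.1]{Tropp} in the following form. If $\Pi_1,\dots,\Pi_M$ are independent random orthogonal projections on a space of dimension at most $D$, and $\sum\mathbb E\,\Pi_i=\mu I$, then
\[
\mathbb P\Big(\lambda_{\min}\big(\textstyle\sum\Pi_i\big)\le\mu/2\Big)\le De^{-\mu/8}.
\]
Let $M=\lceil16D^{1/4}\log(2D)\rceil$, and let $\ell_1,\dots,\ell_M$ be independent Haar translates of $x_0$. Consider the projections on the subspaces $\ell_i^{N-c'}S_{c'}\subset S_N$. By \eqref{e:schur}, $\mu=MD_{c'}/D\ge8\log(2D)$. So for some choice of the $\ell_i$ we have $\sum\Pi_i\succeq(\mu/2)I$, and by Lemma \ref{l:cover} these subspaces form a $(2D/D_{c'})$-cover of $S_N$. In the same way we find linear forms $\tilde\ell_1,\dots,\tilde\ell_M$ such that the subspaces $\tilde\ell_j^{\,c'-c}S_c$ form a $(2D_{c'}/D_c)$-cover of $S_{c'}$.

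The subspaces $\ell_i^{N-c'}\tilde\ell_j^{\,c'-c}S_c$ then form a $(4D/D_c)$-cover of $S_N$. Indeed, given $Z$, choose $i$ by the first cover, and choose $j$ by applying the second cover to $\{f\in S_{c'}:\ell_i^{N-c'}f\in Z\}$. All these subspaces belong to the polynomial family $bS_c$, where
\begin{equation}\label{e:b1}
b=\Big(\sum_{i=1}^M\alpha_i\ell_i^{N-c'}\Big)\Big(\sum_{j=1}^M\tilde\alpha_j\tilde\ell_j^{\,c'-c}\Big),\qquad\alpha,\tilde\alpha\in\CC^M.
\end{equation}
By Theorem \ref{t:span}, there are $v\le4D/D_c+D_c\le9\sqrt D$ forms of this kind with $\sum_jb_jS_c=S_N$. Let the $a_i$ be the $u=D_c$ monomials of $S_c$. Then $uv\le5D$.

By \eqref{e:mono}, the $a_i$ cost $O(\sqrt D)$ units. The $2M$ powers of linear forms cost $O(M\log N)=O(\sqrt D)$ units, and each $b_j$ costs one more. The linear forms and the sums in \eqref{e:b1} use $O(Mp+Mv)=O(D)$ weights.

\medskip
\emph{Case 2: $N<15p$.} Consecutive dimensions $D_j$ may now be far apart, so we also vary the number of variables. Splitting the variables into two halves is an idea used in \cite{Lovett}. Let $c_0=\min(k,p)$, and consider the numbers
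\[
\binom{q+c_0}{c_0}\quad(q=\lfloor p/2\rfloor,\dots,p),\qquad\text{followed by}\qquad\binom{p+c}{c}\quad(c=c_0+1,\dots,k).
\]
The first is at most $\sqrt D$, since $\binom{q+c_0}{c_0}^2\le\binom{2q+2c_0}{2c_0}$. The last is $D_k$, and each is at most three times its predecessor. Taking the last one which does not exceed $\sqrt D$, we obtain $q\ge\lfloor p/2\rfloor$ and $c\le k$ such that $s=\binom{q+c}{c}$ satisfies
\begin{equation}\label{e:s}
\min\big(D_k,\tfrac13\sqrt D\big)\le s\le\sqrt D.
\end{equation}

Let $U$ and $U'$ be the spaces of forms of degree $c$ in the first $q+1$ and in the last $q+1$ of the variables $x_0,\dots,x_p$. Both have dimension $s$. Every variable belongs to one of the two groups, so a monomial of degree $N$ has degree at least $N/2\ge c$ in one of them. Hence
\[
S_N=US_{N-c}+U'S_{N-c}.
\]

The space $T=US_{N-c}$ is the orthogonal sum of the spaces $T_i$, $c\le i\le N$, of forms which have degree $i$ in the first $q+1$ variables and degree $N-i$ in the others. The group $\mathrm U(q+1)\times\mathrm U(p-q)$ preserves $U$ and acts irreducibly on each nonzero $T_i$. For each such $i$, choose a monomial $b$ with $bU\subset T_i$, and give the orbit $\{(gb)U\}$ its invariant measure of mass $\dim T_i/s$. By \eqref{e:schur} and Lemma \ref{l:cover}, these orbits together form a $(D/s)$-cover of $T$. Each $gb$ is a product of $N-c$ linear forms.

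Let $j=\lceil N/500\rceil$, and write $N-c=j_1+\dots+j_{500}$ with $0\le j_i\le j$. Every product of $N-c$ linear forms belongs to the polynomial family
\begin{equation}\label{e:b2}
b=f_1f_2\cdots f_{500},\qquad f_i\in S_{j_i},
\end{equation}
and $bU\subset T$ for all such $b$. By Theorem \ref{t:span}, $T$ is the sum of at most $D/s+s\le2D/s$ of the spaces $bU$. The same holds for $U'$. Let the $a_i$ be the monomials of $U$ and of $U'$, and let $b_1,\dots,b_v$ be all the forms just found. Then $u=2s$ and $v\le4D/s$, so the three stated inequalities follow from \eqref{e:s}.

To bound the cost, we check that $D_j\le\sqrt{2D}$. If $N\le500$, then $j=1$ and $D_1^2\le2D_2\le2D$. Otherwise $j\le N/250$. Put $\kappa=p/N>1/15$, so that $\log(1+\kappa)>1/16$. The function $j\mapsto j\log(e(1+p/j))$ is increasing, and $\log(250e)<7$. Therefore
\[
\log D_j\le j\log\big(e(1+p/j)\big)\le\frac N{250}\big(7+\log(1+\kappa)\big)\le\frac N2\log(1+\kappa)\le\frac12\log D.
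\]
Since also $j\le k$, \eqref{e:s} gives $D_j=O(s)$.

By \eqref{e:mono}, the $a_i$ and all monomials of $P_j$ cost $O(\sqrt D)$ units. Each form \eqref{e:b2} then costs $O(1)$ units and $O(s)$ weights, in a bounded number of further layers. This makes $O(H_1)$ units and $O(D)$ weights.

In both cases, \eqref{e:pad} lets us bring all the outputs to the same layer.
\end{proof}

\subsection{The construction of the interpolating network}

Products can be turned into neurons by second differences. This device is standard, see \cite{RT,KL}. Fix $z_0$ with $\sigma''(z_0)\ne0$ and define
\begin{equation}\label{e:psi}
\psi(\epsilon,z)=\frac{2z^2}{\sigma''(z_0)}\int_0^1(1-r)\,\sigma''(z_0+r\epsilon z)\,dr.
\end{equation}
This function is smooth and $\psi(0,z)=z^2$. For $\epsilon\ne0$, Taylor's formula gives
\[
\psi(\epsilon,z)=\frac{2\big(\sigma(z_0+\epsilon z)-\sigma(z_0)-\epsilon\sigma'(z_0)z\big)}{\epsilon^2\sigma''(z_0)}.
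\]

\begin{lem}\label{l:transfer}
Let $\sigma$ satisfy Assumption \ref{a:1}. Let $f_\theta$ be a layered network whose units are products or $\sigma$-neurons, with weights depending smoothly on $\theta$. Replacing each product by four neurons, we can obtain feedforward networks $f_{\theta,\epsilon}$ which tend to $f_\theta$ locally uniformly as $\epsilon\to0$. If $f_\theta$ interpolates $y$ regularly, so does $f_{\theta,\epsilon}$ for all small $\epsilon\ne0$.

If $\sigma$ is a polynomial of degree $m\ge2$, each product can be replaced exactly by $4(m-1)$ neurons.
\end{lem}

\begin{proof}
We have $4ab=(a+b)^2-(a-b)^2$. Replace each square $z^2$ by $\frac12(\psi(\epsilon,z)+\psi(\epsilon,-z))$. The linear terms cancel, so this is an affine function of two neurons, and the next layer absorbs that affine function. The result is smooth in $(\theta,\epsilon,x)$ and equals $f_\theta$ at $\epsilon=0$. This gives the convergence. The claim on interpolation follows from the implicit function theorem.

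If $\sigma$ has degree $m$, its finite difference $Q$ of order $m-2$ is a quadratic polynomial and a combination of $m-1$ translates of $\sigma$. Then $Q(z)+Q(-z)-2Q(0)$ is a nonzero multiple of $z^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}(1)]
Choose a linear form $t$ on $\RR^p$ whose values $t_i=t(\xi_i)$ are distinct. Let $\gamma:\RR\to\RR^p$ be the polynomial curve of degree less than $2d$ with $\gamma(t_i)=\xi_i$ and $\gamma'(t_i)=0$. Put $\tilde x=x-\gamma(t(x))$. Near each $\xi_i$ we have $\tilde x=x-\xi_i+O(|x-\xi_i|^2)$.

With $q=\lceil\sqrt{2d}\rceil$, each coordinate of $\gamma$ has the form $\sum_{j<q}t^{qj}\gamma_j(t)$, where $\deg\gamma_j<q$. So a product network computes $(t,\tilde x)$ with $O(p\sqrt d)=O(\sqrt{dD})$ units, $O(pd)$ weights and $O(\log2d)$ layers.

Every $y$ is interpolated by a function
\begin{equation}\label{e:ansatz}
\sum_{j=0}^{d-1}t^jg_j(\tilde x),\qquad g_j\in P_N.
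\end{equation}
To see this, note that $(g_j)\mapsto\mathcal E(\sum t^jg_j(\tilde x))$ is a linear map between spaces of dimension $dD$. Suppose a nonzero tuple lies in its kernel. Let $r\le N$ be the lowest degree which occurs in any $g_j$, and let $g_{j,r}$ be the homogeneous parts of that degree. The Taylor term of order $r$ at $\xi_i$ is $\sum_jt_i^jg_{j,r}(x-\xi_i)$. It vanishes for every $i$, and the Vandermonde matrix $(t_i^j)$ is invertible. So all $g_{j,r}$ vanish, a contradiction.

Take the polynomials of Theorem \ref{t:factor}, and set $d_1=\min(d,\lceil\sqrt{dD}/u\rceil)$ and $d_2=\lceil d/d_1\rceil$. Form the two lists
\[
\{\tilde a_\alpha\}=\{t^ra_i(\tilde x):0\le r<d_1,\ i\le u\},\qquad\{\tilde b_\beta\}=\{t^{d_1r}b_j(\tilde x):0\le r<d_2,\ j\le v\}.
\]
Their lengths satisfy
\[
d_1u\le\sqrt{dD}+u,\qquad d_2v\le v+8\sqrt{dD},\qquad(d_1u)(d_2v)\le16dD.
\]
Each entry costs one product once the powers of $t$ and the $a_i,b_j$ are available. By Theorem \ref{t:factor}, \eqref{e:mono} and \eqref{e:pad}, both lists are computed with $O(H_d)$ units, $O(dD)$ weights and $O(\log(dN))$ layers. One more layer computes
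\[
f_\theta=\sum_\beta\tilde b_\beta\cdot\Big(\sum_\alpha\theta_{\alpha\beta}\,\tilde a_\alpha\Big).
\]
This family is linear in $\theta$ and contains all the functions \eqref{e:ansatz}. Hence it interpolates every $y$ regularly. Lemma \ref{l:transfer} turns it into a feedforward network with activation $\sigma$, and changes the numbers of units and weights by absolute factors.
\end{proof}

\section{Approximation of polynomials}\label{s:approx}

We say that $h$ neurons \emph{approximate} $f$ if $f$ is a uniform limit on $[0,1]^p$ of networks with $h$ neurons. A lower bound needs some condition on $\sigma$, because Maiorov and Pinkus \cite{MP} constructed an analytic activation for which $O(p)$ neurons approximate every continuous function.

\begin{ass}\label{a:2}
The activation $\sigma$ is definable in an o-minimal expansion of the real field.
\end{ass}

This holds for polynomials, the logistic function, $\tanh$, softplus and SiLU \cite{Wilkie}, and for GELU \cite{Speissegger}. We use three standard facts from \cite{vdD}. One can choose a point definably from each member of a definable family of nonempty sets. A definable function on $(0,1)$ has a limit in $[-\infty,\infty]$ at $0$. The closure of a definable null set is null.

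\begin{thm}\label{t:approx}
Let $\sigma$ satisfy Assumption \ref{a:1}.
\begin{enumerate}
\item One feedforward architecture with $O(H_1)$ neurons and $\log_2N+O(1)$ layers approximates every $f\in P_N$. If $\sigma$ is a polynomial of degree $m$, then $O(mH_1)$ neurons represent every $f\in P_N$ exactly.
\item If $\sigma$ also satisfies Assumption \ref{a:2} and $h<H_1/8$, then the polynomials $f\in P_N$ which $h$ neurons approximate form a null set.
\end{enumerate}
\end{thm}

\begin{proof}
By Theorem \ref{t:factor}, any $f\in P_N$ can be written as $\sum_jb_j\cdot(\sum_i\theta_{ij}a_i)$, which takes one more layer of $v$ products. Lemma \ref{l:transfer} then gives the first part.

For the second part, let $\mathcal J\subset P_N$ be the set of Taylor polynomials of order $N$ at $0$ of all networks with $h$ neurons. It is definable, and it is null by Theorem \ref{t:main}(2). So $\overline{\mathcal J}$ is null. We show that any $f\in P_N$ which $h$ neurons approximate lies in $\overline{\mathcal J}$.

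Choose definably weights $w(\epsilon)$ with $|f_{w(\epsilon)}-f|<\epsilon$ on the cube. We claim that every derivative in $x$ of $f_{w(\epsilon)}-f$ tends to zero, as $\epsilon\to0$, at all points of a comeagre subset of $(0,1)^p$. We argue by induction on the order. Suppose that one such derivative $G(x,\epsilon)$ tends to zero on a comeagre set $X$. For each integer $r\ge1$ and each sign, the set
\[
\{x\in(0,1)^p:\ \pm\partial_iG(x,\epsilon)\ge1/r\ \text{ for all }0<\epsilon<1/r\}
\]
is relatively closed. If it contained a ball, we could find in that ball two distinct points of $X$ which differ only in the $i$th coordinate. By the mean value theorem, $G$ could not tend to zero at both. So these sets are nowhere dense. Outside their union the limit of $\partial_iG$, which exists by definability, is zero. This proves the claim.

A translate of a network is a network with the same number of neurons. By the claim, $f(x+\cdot)\in\overline{\mathcal J}$ for a dense set of $x$ in the cube. Letting $x\to0$ gives $f\in\overline{\mathcal J}$.
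\end{proof}

The \emph{nonscalar complexity} of a polynomial is the least number of multiplications in a circuit without divisions which computes it, when linear combinations are free.

\begin{cor}\label{c:mult}
Over any field of characteristic zero, and for all $p\ge1$ and $N\ge2$, the largest nonscalar complexity of a polynomial of degree at most $N$ in $p$ variables is, up to absolute constants,
\[
\binom{p+N}{N}^{1/2}+\binom{p+N}{N}\Big/\binom{p+\lfloor N/2\rfloor}{\lfloor N/2\rfloor}.
\]
\end{cor}

\begin{proof}
The network of Theorem \ref{t:factor} has integer weights. So the products $a_ib_j$ span the polynomials of degree at most $N$ over every such field, and this gives the upper bound.

A circuit with $r$ multiplications is a network \eqref{e:net} with $2r$ neurons and $\sigma(z)=z^2$. The $D$ coefficients of degree at most $N$ of its output are integer polynomials in the weights. If $2r<H_1/8$, their Jacobian has rank less than $D$ at every real point, by Theorem \ref{t:main}(2). They therefore satisfy a nonzero polynomial relation over $\mathbb Q$. The field is infinite, so the coefficients of some polynomial violate this relation.
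\end{proof}

\section{The exact constant for odd orders}\label{s:sharp}

When the second term of $H_1$ dominates, the bound of Proposition \ref{p:lower} is attained asymptotically.

\begin{thm}\label{t:sharp}
Let $\sigma$ satisfy Assumption \ref{a:1}, let $N\ge3$ be odd, and let $p/(2^N\sqrt N)\to\infty$. The least number of neurons which interpolates all labels at one point is
\[
\Big(\frac12+o(1)\Big)\frac{D}{D_k},
\]
both for feedforward networks and for networks with skip connections. Under Assumption \ref{a:2}, the same holds for the least number of neurons which approximates every $f\in P_N$.
\end{thm}

\begin{proof}
By Proposition \ref{p:size} we have $p\le D_k=o(D/D_k)$, and clearly $k=o(p)$. If $(2h+p+2)D_k<D$, then the set $\mathcal J$ in the proof of Theorem \ref{t:approx} is null, by Proposition \ref{p:lower} and Sard's theorem. This gives the lower bound for interpolation, and that proof then gives it for approximation.

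For the upper bound we work again with forms. A \emph{term} is a product $\lambda\omega$ with $\lambda\in S_k$, where
\[
\omega=a^2\quad(a\in S_1)\quad\text{if }k=1,\qquad\qquad\omega=\ell a\quad(\ell\in S_1,\ a\in S_k)\quad\text{if }k\ge2.
\]
Put $\omega'=\lambda a$ in the first case and $\omega'=\lambda\ell$ in the second. The derivatives of the term with respect to $\lambda$ and $a$ span $\omega S_k+\omega'S_k$. A \emph{block} is a list of $B$ real terms in $q$ of the variables whose sum is zero. Let $R\subset S_{k+1}$ be the span of the forms $\omega$ and $\omega'$ of a block.

\emph{Claim.} For every $\eta\in(0,1)$ and all large $p$, there is a block with $\dim R\ge(2-\eta)B$, where $B$ and $q$ are bounded in terms of $\eta$.

If $k\ge2$, take the two terms
\[
(\lambda,\ell,a)=(x_1x_3^{k-1},\,x_0,\,x_2x_4^{k-1})\quad\text{and}\quad(-x_1x_4^{k-1},\,x_0,\,x_2x_3^{k-1}).
\]
They cancel, and $\dim R=4$.

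If $k=1$, let $Q=2J+1$ be a large prime. Label some of the variables as $s_i$, $i\in\mathbb Z/Q$, and $t_j$, $1\le j\le J$. Take the $QJ$ terms with $\lambda_{ij}=s_{i+j}-s_{i-j}$ and $a_{ij}=s_i+t_j$. Since $\sum_i\lambda_{ij}=\sum_i\lambda_{ij}s_i=0$, their sum is $\sum_i(\sum_j\lambda_{ij})s_i^2$, which we cancel by $Q$ further terms. Modulo the squares of the variables, $R$ contains the $QJ$ monomials $s_it_j$. It therefore also contains the differences $s_is_{i+j}-s_{i-j}s_i$. For each $j$ these span $Q-1$ dimensions, and different $j$ involve different monomials. So $\dim R\ge J(2Q-1)$, while $B=Q(J+1)$. This proves the Claim.

Multiplying $R$ by forms in the other $p+1-q$ variables, we see that
\[
\dim(RS_k)\ge\binom{p-q+k}{k}\dim R\ge\Big(1-\frac{qk}p\Big)D_k\dim R.
\]
For a square matrix $g$ of size $p+1$, let $A_g:R\otimes S_k\to S_N$ send $r\otimes f$ to $(r\circ g)f$. By \eqref{e:schur} and Lemma \ref{l:cover}, the images form a $\tau$-cover with $\tau=D/\dim(RS_k)$. By Theorem \ref{t:span}, at most $\tau+2BD_k$ of them span $S_N$, and as before we may take the matrices real. The corresponding transforms of the block contain
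\[
h_0\le B(\tau+2BD_k)\le\frac{1+o(1)}{2-\eta}\cdot\frac D{D_k}
\]
terms in all. Consider the map which sends the real coefficients of $h_0$ terms to their sum. We have found a zero of this map at which its differential is onto. So every small $f\in P_N$ is attained at a point where the differential is onto. Scaling all the $\lambda$'s extends this to every $f\in P_N$.

It remains to spend only one neuron on each term. Compute the monomials of $P_k$ with $O(D_k)$ products, and copy them to the next layer. In that layer, with $\psi$ as in \eqref{e:psi}, replace $\omega$ by
\[
\psi(\epsilon,a)\quad\text{if }k=1,\qquad\qquad\frac{\psi(\epsilon^2,\ell+\epsilon a)-\ell^2}{2\epsilon}\quad\text{if }k\ge2.
\]
For $\epsilon\ne0$, this is a multiple of one neuron plus an element of $P_k$. It extends smoothly to $\epsilon=0$ with value $\omega$. If we expand the $\lambda$'s in monomials, the sum of all the terms takes $D_k$ further products. By the implicit function theorem, for small $\epsilon\ne0$ this network interpolates the given labels regularly. It also tends to the sum of the terms, uniformly on the cube, as $\epsilon\to0$. Lemma \ref{l:transfer} now gives a feedforward network with $h_0+O(D_k)$ neurons for both tasks. Finally we let $\eta\to0$.
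\end{proof}

\section{The Hessian at the interpolation points}

Consider an architecture with $n$ parameters and the loss $L(w)=\|\mathcal E(f_w)-y\|^2$. For ordinary interpolation, Cooper \cite{Cooper} shows that $L^{-1}(0)$ is generically a manifold, possibly empty, and \cite{CP} gives architectures for which it is nonempty. Our results give the following statement for every choice of labels.

\begin{cor}
Let $\sigma$ satisfy Assumption \ref{a:1}.
\begin{enumerate}
\item For the architecture of Theorem \ref{t:main}(1) and every $y$, the loss has a zero at which its Hessian has $dD$ positive eigenvalues and $n-dD$ zero eigenvalues. Near this point, $L^{-1}(0)$ is a smooth manifold of dimension $n-dD$.
\item For any architecture with $h$ neurons, the Hessian at any zero of $L$ has at most $d(2h+p+2)D_k$ positive eigenvalues.
\end{enumerate}
\end{cor}

\begin{proof}
At a zero of $L$ the Hessian equals $2J^TJ$, where $J$ is the Jacobian of $w\mapsto\mathcal E(f_w)$. The first part follows from regular interpolation and the submersion theorem. The second follows by applying Proposition \ref{p:lower} at each of the $d$ points.
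\end{proof}

\section{Extensions and Comments}

The upper bounds use $\sigma$ only near one point. They therefore hold for any activation which is smooth and not affine on some interval, such as ELU or the square of ReLU. They do not apply to ReLU itself, whose second derivative vanishes wherever it exists.

Ordinary interpolation is a special case. Project the data on a line which separates the points, and apply Theorem \ref{t:main} with $p=1$ and $N=2$. Then $O(\sqrt d)$ neurons fit any $d$ values, including for the polynomial activations considered in \cite{CP}.

We made no effort to optimize the constant in Theorem \ref{t:factor}, and the one obtained in Case 2 is large. The exact constant is established here only in the range of Theorem \ref{t:sharp}. We also give no bound on the size of the weights, which grow as $\epsilon\to0$ in Lemma \ref{l:transfer}. Finally, our covers come from unitary representations, so Corollary \ref{c:mult} is limited to characteristic zero, whereas the bound of \cite{Lovett} holds over every field.

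\end{document}
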